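# Estimating Kullback-Leibler Divergence Before the Critic Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational estimators of the Kullback-Leibler (KL) divergence learn a function, called the critic, and report its value. Learning a critic in a ball of radius $M$ of a Reproducing Kernel Hilbert Space can take order $M^2$ samples. We determine when the divergence can be estimated from polynomially fewer samples. Suppose that the ball contains the log likelihood ratio up to a constant, and that its centered elements have $L^p$ norms $O(K_p)$. We prove that $M^{2-c}$ samples suffice at every fixed accuracy if and only if $\sum_p K_p^{-1/2}=\infty$. The critical tail is therefore $e^{-\sqrt t}$. The estimator uses quadratically many kernel evaluations and recovers the whole distribution of the log likelihood ratio. Without any assumption on the likelihood ratio, we show that the corresponding criterion for the optimal value of a support vector machine or of kernel logistic regression is $\sum_p K_p^{-1}=\infty$.

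## I. Introduction

The KL divergence governs how well two distributions can be told apart, and mutual information is its best known special case. In high dimensions it is usually estimated variationally. The Kernel KL divergence estimator (KKLE) of Ahuja [1] and the Mutual Information Neural Estimator (MINE) [2] both take two steps:

- Write the divergence as a supremum over critics, using the Donsker-Varadhan (DV) representation [3].
- Learn a good critic from the data and report its value.

KKLE searches a ball of radius $M$ in a Reproducing Kernel Hilbert Space (RKHS). The experiments in [1] find that its advantage over MINE appears on small datasets. This raises the question of how small the dataset can be. The guarantees in [4]–[7] concern sample sizes at which the critic can be learned. The divergence is only one number, so it might be available much earlier.

Such savings are known in special settings. On an alphabet of size $S$, the best estimators of entropy and KL divergence save a factor $\log S$ [8], [9]. Kong and Valiant [10] estimate the optimal least squares error in dimension $D$ from $D^{1-c}$ samples. They obtain a similar result for logistic classification when the covariates are Gaussian. The moment methods of [11] also rely on Gaussian behavior of the covariates. Outside these settings the optimal critic has no closed form, and it depends on moments of all orders.

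We answer the question for general distributions. Let $K_p$ bound the $L^p$ norms of the centered critics in the ball.

- If $\sum_p K_p^{-1/2}=\infty$, then $M^{2-c}$ samples suffice at each fixed accuracy (Proposition 5). At that sample size no algorithm can, in general, exhibit a useful critic (Proposition 1).
- If the series converges, then $M^{2-o(1)}$ samples are necessary, after $K$ is multiplied by a constant. Even for sub-Gaussian critics, $c$ must tend to zero with the target error (Proposition 8). Both lower bounds hold for all estimators.
- For the optimal value of a kernel classifier that may be misspecified, the criterion is $\sum_p K_p^{-1}=\infty$ (Proposition 9).

We borrow several tools. Pairing polynomial approximation with moment matching goes back to [12]. Products of independent estimates are used for least squares in [10]. Hidden directions with matched moments appear in the statistical query lower bounds of [13]. The two series are Carleman's conditions for the Stieltjes and Hamburger moment problems [14], and the latter is applied to learning in [15]. The link between logistic loss and likelihood ratios is classical [16].

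## II. Problem Formulation and Approach

Let $\mathbb P,\mathbb Q$ be distributions on $\Omega\subseteq\mathbb R^d$, and let $R=(\mathbb P+\mathbb Q)/2$. Let $k$ be a continuous kernel with RKHS $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. We observe independent samples from each distribution.

### A. The Variational Representation and the Model

The DV representation states that
$$\mathsf{KL}(\mathbb P\|\mathbb Q)=\sup_T \mathsf{DV}(T),\qquad \mathsf{DV}(T)=\mathbb E_{\mathbb P}T-\log\mathbb E_{\mathbb Q}e^T .\tag{1}$$
The supremum is attained at $T^*=\log(d\mathbb P/d\mathbb Q)$.

Fix a nondecreasing sequence $K=(K_p)_{p\ge1}$ with $K_1\ge1$, and let $M\ge2$. We use two assumptions.

- **(A1)** For every integer $p\ge1$, we have $\|\sqrt{k(x,x)}\|_{L^p(R)}\le K_p$, and $\|T-\mathbb E_RT\|_{L^p(R)}\le K_p$ whenever $\|T\|_{\mathcal H}\le M$.
- **(A2)** $T^*$ differs by a constant from some $T$ with $\|T\|_{\mathcal H}\le M$.

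The growth $K_p\asymp p^\gamma$ corresponds to tails $\exp(-t^{1/\gamma})$.

Assumption (A1) describes the usual high dimensional regime, in which $M^2$ plays the role of the dimension. One example is the linear kernel $\langle x,y\rangle/d$ with $M\asymp\sqrt d$, on data whose one dimensional projections have $L^p$ norms $O(K_p)$. Another is the Gaussian kernel $\exp(-|x-y|^2/(2d))$ with $M\asymp\sqrt d$. Its critics are $O(1)$-Lipschitz, so (A1) holds with $K_p=O(p)$ whenever $R$ has a bounded Poincaré constant [17].

**Definition 1.** The sample complexity $n^*(M,K,\epsilon)$ is the least $n$ with the following property. For every kernel, some estimator that uses $n$ samples from each distribution is within $\epsilon$ of $\mathsf{KL}(\mathbb P\|\mathbb Q)$ with probability at least $2/3$, for all pairs satisfying (A1) and (A2). The estimator may know $k$, $M$ and $K$.

Constants below never depend on $M$, $d$, $k$, $\mathbb P$ or $\mathbb Q$.

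Put $\bar\phi=\mathbb E_R\phi$ and $\psi(x)=(M(\phi(x)-\bar\phi),1)\in\mathcal H\oplus\mathbb R$. A vector $w=(\theta,b)$ represents the critic $\langle w,\psi\rangle=M(\theta-\mathbb E_R\theta)+b$. For $S\in\{\mathbb P,\mathbb Q\}$ we have $S\le2R$, so (A1) gives
$$\|\langle w,\psi\rangle\|_{L^p(S)}\le3K_p|w|,\qquad \big\||\psi|\big\|_{L^p(S)}\le4K_pM,\qquad |\mathbb E_S[f\psi]|\le3K_2\|f\|_{L^2(S)}.\tag{2}$$
The third bound follows from the first by duality.

Under (A2), $T^*=\langle w^*,\psi\rangle$ with $w^*=(\theta^*,b^*)$ and $|\theta^*|\le1$. Since $\mathbb E_{\mathbb P}T^*\ge0\ge\mathbb E_{\mathbb Q}T^*$, we get $|b^*|\le2K_1$. Hence $|w^*|\le3K_1$.

### B. Limitations of Estimators That Learn a Critic

All our lower bounds use one setup. Let $D=\lfloor M^2\rfloor$ and $k(x,y)=\langle x,y\rangle/M^2$ on $\mathbb R^D$. The ball of radius $M$ consists of the functions $\langle\theta,x\rangle$ with $|\theta|\le1$. Let $v$ be uniform on $\{\pm D^{-1/2}\}^D$, and let $Z,Z_1,Z_2,\dots$ be independent standard Gaussian vectors.

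Suppose we observe $s_iv+Z_i$ for known scalars $s_i$. Let $v',v''$ be two independent draws from the posterior of $v$. Averaging over the observations,
$$\langle v',v''\rangle\text{ is the average of }D\text{ i.i.d. signs whose mean lies in }\Big[0,\sum_i s_i^2/D\Big].\tag{3}$$
To see this, note that the coordinates are independent. Each sign of $v$ is observed through a Gaussian channel that carries information at most $\sum_i s_i^2/(2D)$. The mean in (3) is the expected square of the posterior mean of that sign. By Pinsker's inequality it is at most twice the information.

**Proposition 1.** Let $\mathbb P=N(v,I)$ and $\mathbb Q=N(0,I)$. Then (A1) and (A2) hold with $K_p=O(\sqrt p)$, and the divergence is $1/2$. Every critic $\hat T$ computed from $n$ samples of each distribution satisfies
$$\mathbb E\,\mathsf{DV}(\hat T)\le(n+1)/D.$$

*Proof.* The first claims follow from $T^*=\langle v,x\rangle-1/2$. Let $\bar{\mathbb P}$ be the posterior average of $\mathbb P$. By (1), the posterior mean of $\mathsf{DV}(\hat T)$ is at most
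$$\mathsf{KL}(\bar{\mathbb P}\|\mathbb Q)\le\log\mathbb E_{\mathbb Q}(d\bar{\mathbb P}/d\mathbb Q)^2=\log\mathbb E[e^{\langle v',v''\rangle}\mid\text{data}].$$
By Jensen's inequality, (3) and Hoeffding's lemma, the expectation of the right side is at most $n/D+1/(2D)$. ∎

The critic in Proposition 1 may be any function, including a neural network. An estimator that uses $o(M^2)$ samples must therefore work without finding a good critic.

### C. Estimating the Optimal Value Without the Optimizer

We begin with polynomial losses. Let $g_{\mathbb P},g_{\mathbb Q}$ be convex polynomials. For $\lambda>0$ and $\kappa\in\{0,1\}$, let $\Gamma w=\lambda w+\kappa(\theta,0)$ and
$$J(w)=\sum_{S\in\{\mathbb P,\mathbb Q\}}\mathbb E_S\,g_S(\langle w,\psi\rangle)+\langle w,\Gamma w\rangle .$$
Write $g_S'(t)=\sum_r a_{S,r}t^r$ and $g_S(t)-tg_S'(t)/2=\sum_r\tilde a_{S,r}t^r$.

Algorithm 1 imitates gradient descent on the population objective $J$. Whenever the current iterate is needed, it is recomputed from new data.

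**Algorithm 1.** The parameters are a step size $\eta$, a depth $j_0$ and a batch size $n$. Every call uses fresh samples.

1. $\mathsf{Moment}(j,r,S)$:
   - Obtain $\hat w_1,\dots,\hat w_r$ from $r$ calls to $\mathsf{Iterate}(j)$.
   - For $l=0,\dots,r$, let $\bar\phi_l$ be the average of $\phi$ over $n$ samples from each distribution. Put $\psi_l=(M(\phi-\bar\phi_l),1)$.
   - Draw $x_1,\dots,x_n\sim S$ and return
$$\frac1n\sum_{i=1}^n\psi_0(x_i)\prod_{l=1}^r\langle\hat w_l,\psi_l(x_i)\rangle.$$
2. $\mathsf{Iterate}(0)=0$, and
$$\mathsf{Iterate}(j+1)=(I-2\eta\Gamma)\,\mathsf{Iterate}(j)-\eta\sum_{S,r}a_{S,r}\,\mathsf{Moment}(j,r,S).$$
3. Output the last coordinate of $\sum_{S,r}\tilde a_{S,r}\,\mathsf{Moment}(j_0,r,S)$.

**Proposition 2.** Assume (A1), with no restriction on the growth of $K$. For every $\epsilon>0$ there are $c>0$ and parameters for which Algorithm 1 uses $O(M^{2-c})$ samples and is within $\epsilon$ of $\min J$ with probability at least $1-\epsilon$. The number of kernel evaluations is at most quadratic in the number of samples.

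*Proof.* We divide the proof into three parts.

*Population iterates.* The function $J$ is $2\lambda$-strongly convex, and $|\nabla J(0)|$ is bounded by (2). Its minimizer $w^\circ$ therefore satisfies $|w^\circ|\le B$ for a constant $B$. By (2) and Hölder's inequality, $\nabla^2J\preceq LI$ on $\{|w|\le2B\}$ for a constant $L$.

Take $\eta=1/L$, $w_0=0$ and $w_{j+1}=w_j-\eta\nabla J(w_j)$. On the ball of radius $B$ about $w^\circ$, this update contracts distances to $w^\circ$ by the factor $1-2\lambda/L$.

The identity $\langle\nabla J(w^\circ),w^\circ\rangle=0$ gives
$$\min J=\sum_{S,r}\tilde a_{S,r}\,\mathbb E_S\langle w^\circ,\psi\rangle^r.\tag{4}$$
By (2), the right side is Lipschitz in $w^\circ$ on bounded sets. Hence there is a constant $j_0$ such that replacing $w^\circ$ by $w_{j_0}$ changes it by at most $\epsilon/2$.

*Sample iterates.* Put $\Lambda=1+M/\sqrt n$. Call a random vector $\hat w$ a *proxy of order $N$* for $w$ if, for all $p\ge2$ and all fixed $u$,
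$$\|\langle u,\hat w-w\rangle\|_p\le C_p\,|u|\,\Lambda^N/\sqrt n.\tag{5}$$
Suppose that $\mathsf{Iterate}(j)$ is a proxy of order $N$ for $w=w_j$. We claim that $\mathsf{Moment}(j,r,S)$ is a proxy of order $r(N+1)$ for $\mathbb E_S[\langle w,\psi\rangle^r\psi]$.

We use the Marcinkiewicz-Zygmund inequality. It states that, for $p\ge2$, an average of $n$ i.i.d. centered copies of a real or Hilbert space valued variable $\zeta$ has $L^p$ norm at most $C_p\|\zeta\|_p/\sqrt n$.

The vector $e_l=\psi-\psi_l$ does not depend on $x$. The inequality and (2) give $\|\langle u,e_l\rangle\|_p\lesssim|u|/\sqrt n$ and $\||e_l|\|_p\lesssim\Lambda$. Let $x\sim S$ be independent of everything else. Applying (5) conditionally on $x$, and then conditionally on $e_l$, gives
$$\|\langle\hat w_l,\psi(x)\rangle\|_p\lesssim\Lambda^{N+1},\qquad \|\langle\hat w_l,e_l\rangle\|_p\lesssim\Lambda^{N+1}/\sqrt n.\tag{6}$$

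We now make three replacements in $\langle u,\mathsf{Moment}(j,r,S)\rangle$. Each changes it by $O(|u|\Lambda^{r(N+1)}/\sqrt n)$ in $L^p$.

- Replace every $\psi_l$ by $\psi$. Each term of the difference contains a factor $\langle u,e_0\rangle$ or $\langle\hat w_l,e_l\rangle$. The bound follows from (6) and Hölder's inequality.
- Replace the average over the $x_i$ by the expectation over $x$. The bound follows from the Marcinkiewicz-Zygmund inequality, applied conditionally on the $\hat w_l$, and from (6).
- Replace $\hat w_1,\dots,\hat w_r$ by $w$, one at a time. The $l$-th change is $\langle\hat w_l-w,z\rangle$, where
$$z=\mathbb E_x\Big[\psi\,\langle u,\psi\rangle\,\langle w,\psi\rangle^{l-1}\prod_{l'>l}\langle\hat w_{l'},\psi\rangle\Big].$$
The last bound in (2), together with (6), gives $\||z|\|_p\lesssim|u|\Lambda^{(r-1)(N+1)}$. Since $z$ is independent of $\hat w_l$, we may apply (5).

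This proves the claim. By induction, $\mathsf{Iterate}(j)$ is a proxy of constant order for $w_j$, for every $j\le j_0$.

*Sample size.* The last coordinate of $\psi$ is $1$. The output therefore differs from the right side of (4), evaluated at $w_{j_0}$, by $O(\Lambda^N/\sqrt n)$ in $L^2$, for a constant $N$. By Chebyshev's inequality, $n=\lceil CM^{2N/(N+1)}\rceil$ suffices. The recursion makes a constant number of calls. Every vector is a combination of $O(n)$ feature vectors and the intercept, so $O(n^2)$ kernel evaluations suffice. ∎

### D. From Convex Losses to Convex Polynomials

To use Proposition 2 we must approximate a loss by a convex polynomial. We need accuracy at the true critic, and only a lower bound at other critics.

We use the Denjoy-Carleman theorem [18, Theorem 1.3.8] in the following form. Let $(L_p)$ be nondecreasing with $\sum_p1/L_p=\infty$. Suppose a smooth function on an interval satisfies $|G^{(p)}|\le C^{p+1}L_p^p$ for all $p\ge1$ and vanishes to infinite order at a point. Then it vanishes on the interval.

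**Proposition 3.** Let $f:\mathbb R\to\mathbb R$ be convex and Lipschitz, and let $A\ge1$ and $\delta>0$. Consider random variables $\xi$ with $\|\xi\|_p\le AK_p$ for all $p$, in either of two cases:

- (i) $\sum_pK_p^{-1}=\infty$.
- (ii) $\sum_pK_p^{-1/2}=\infty$, and we also require $\mathbb Ee^{-\xi}\le1$.

There is a convex polynomial $g$ such that $g(t)\ge f(t)-\delta(1+|t|)$ for all $t$, and $\mathbb Eg(\xi)\le\mathbb Ef(\xi)+\delta$ for all such $\xi$.

*Proof.* We may replace $K_p$ by $\max(K_p,p)$, since the relevant series still diverges by Cauchy's condensation test. Write $t_-=\max(-t,0)$. Define
$$U(t)=1+\sum_{p\ge1}\Big(\frac{|t|}{2AK_p}\Big)^p,$$
and add $e^{t_-}$ to $U$ in case (ii). Then $U$ is continuous, it increases with $|t|$ on each half line, and $\mathbb EU(\xi)\le4$.

Consider the continuous functions $h$ with $h/U^{1/4}\to0$ at infinity, with norm $\sup|h|/U^{1/4}$. We first show that polynomials are dense in this space. By the Hahn-Banach and Riesz theorems, it suffices to show that a signed measure $\sigma$ is zero if it annihilates all polynomials and $\int U^{1/4}d|\sigma|\le1$. Such a measure satisfies
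$$\int|t|^p\,d|\sigma|\le(2AK_{4p})^p.\tag{7}$$
By monotonicity, the relevant series still diverges with $K_{4p}$ in place of $K_p$.

In case (i), the Denjoy-Carleman theorem applies to the Fourier transform of $\sigma$. Hence $\sigma=0$.

In case (ii), put $G(z)=\int\cos(z\sqrt t)\,\sigma(dt)$ for real $z$. For $t<0$ the integrand is $\cosh(z\sqrt{|t|})$. We have $\int e^{t_-/4}d|\sigma|\le1$. On each bounded interval, (7) and the Cauchy-Schwarz inequality give
$$|G^{(p)}(z)|\le\int|t|^{p/2}e^{|z|\sqrt{t_-}}\,d|\sigma|\le C(2AK_{4p})^{p/2}.$$
Also, $G$ vanishes to infinite order at $0$. Hence $G\equiv0$.

Averaging over $z\sim N(0,2y)$ gives $\int e^{-yt}\sigma(dt)=0$ for $0<y<1/4$. This transform is analytic on the strip $0<\operatorname{Re}y<1/4$, so it vanishes there. Thus $e^{-t/8}\sigma$ has zero Fourier transform, and $\sigma=0$.

We now construct $g$. The measure $f''$ is finite and nonnegative. Truncating and mollifying it changes $f$ by an arbitrarily small multiple of $1+|t|$. We may therefore assume that $f''$ is continuous with compact support.

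For $0<\delta'<1$, choose a polynomial $q$ with $|q-\sqrt{f''}|\le\delta'U^{1/4}$. Define $g$ by $g''=q^2$, $g(0)=f(0)$ and $g'(0)=f'(0)$. Then $g$ is convex, $|q^2-f''|\le C\delta'U^{1/2}$, and
$$g(t)-f(t)=\int_0^t(t-s)\big(q(s)^2-f''(s)\big)\,ds.$$
It follows that $\mathbb E|g(\xi)-f(\xi)|\le C\delta'\,\mathbb E[\xi^2U(\xi)^{1/2}]\le C'\delta'$. Outside the support of $f''$ we have $q^2-f''\ge0$, so also $g(t)-f(t)\ge-C''\delta'|t|$. Take $\delta'$ small. ∎

### E. Analyzing the Sample Complexity

For convex Lipschitz functions $f_{\mathbb P},f_{\mathbb Q}$ and $\kappa\in\{0,1\}$, let
$$F(w)=\sum_S\mathbb E_Sf_S(\langle w,\psi\rangle)+\kappa|\theta|^2.$$

**Proposition 4.** Assume (A1), and fix $\epsilon>0$ and $B\ge3K_1$. In each case below there is an estimator $\hat V$, using $O(M^{2-c})$ samples for some $c>0$, such that
$$\inf F-\epsilon\le\hat V\le F(w)+\epsilon$$
with probability at least $1-\epsilon$.

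- (i) $\sum_pK_p^{-1}=\infty$, and $w$ is any vector with $|w|\le B$.
- (ii) $\sum_pK_p^{-1/2}=\infty$, (A2) holds, and $w=w^*$.

*Proof.* Apply Proposition 3 with $A=3B$ to obtain $g_{\mathbb P}$ and $g_{\mathbb Q}$. In case (ii) this is allowed because $\mathbb E_{\mathbb P}e^{-T^*}=\mathbb E_{\mathbb Q}e^{T^*}=1$. For $\mathbb Q$ we first reflect $t\mapsto-t$.

Take $\lambda=\epsilon/(4B^2)$. Then $\min J\le F(w)+2\delta+\epsilon/4$. On the other hand, every $w'$ satisfies
$$J(w')\ge F(w')-2\delta(1+3K_1|w'|)+\lambda|w'|^2\ge\inf F-2\delta-9\delta^2K_1^2/\lambda.$$
Choose $\delta$ small and apply Proposition 2 with accuracy $\epsilon/2$. ∎

We can now prove the main upper bound.

**Proposition 5.** Assume (A1), (A2) and $\sum_pK_p^{-1/2}=\infty$. For every $\epsilon>0$ there is $c>0$ such that the following holds. From $O(M^{2-c})$ samples, with probability at least $2/3$, we can estimate $\mathbb E_{\mathbb P}h(T^*)$ and $\mathbb E_{\mathbb Q}h(T^*)$ within $\epsilon$, simultaneously for all 1-Lipschitz $h$. Taking $h(t)=t$ gives
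$$n^*(M,K,\epsilon)=O(M^{2-c}).$$

*Proof.* We may assume $h(0)=0$. The second moments of $T^*$ are uniformly bounded. By the Arzelà-Ascoli theorem, there is a fixed finite family of compactly supported $C^2$ functions that approximates every such $h$ within $\epsilon/2$, in $L^1$ of either law of $T^*$. It therefore suffices to treat one compactly supported $C^2$ function $h$, with arbitrarily small error and failure probability. We treat $\mathbb P$; the argument for $\mathbb Q$ is symmetric.

Let $F_\tau$ be the objective with $\kappa=0$ and
$$f_{\mathbb P}(t)=\log(1+e^{-t})+\tau h(t),\qquad f_{\mathbb Q}(t)=\log(1+e^t).$$
For small $\tau\ge0$ both functions are convex and Lipschitz.

Let $\operatorname{sig}(t)=1/(1+e^{-t})$, so that $\operatorname{sig}(T^*)=d\mathbb P/d(2R)$. The difference $F_0(w)-F_0(w^*)$ is the integral, against $2R$, of the binary KL divergence between $\operatorname{sig}(T^*)$ and $\operatorname{sig}(\langle w,\psi\rangle)$. Let $\Delta$ be the absolute difference of these two probabilities. Since $h$ has compact support, $h(t)$ is a Lipschitz function of $\operatorname{sig}(t)$, with some constant $C_h$. Pinsker's inequality gives
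$$F_\tau(w)-F_\tau(w^*)\ge\mathbb E_R[4\Delta^2-2\tau C_h\Delta]\ge-\tau^2C_h^2/4.$$

Proposition 4(ii), with accuracy $\tau^2$, therefore estimates both $F_\tau(w^*)$ and $F_0(w^*)$ within $O(\tau^2)$. Their difference is $\tau\,\mathbb E_{\mathbb P}h(T^*)$. Divide by $\tau$, and take $\tau$ to be a small constant. ∎

Two remarks follow from this proof.

- Only the tails of $T^*$ enter Proposition 3. If $|T^*|$ is bounded by a constant, the conclusion holds for every finite sequence $K$.
- For every $K$ we have $n^*=O(M^2)$. To see this, replace Proposition 4 by empirical minimization of the same losses over the critics $T+b$ with $\|T\|_{\mathcal H}\le M$ and $|b|\le3K_1M$. The expected uniform deviation is $O(M/\sqrt n)$, by the Rademacher bound for Lipschitz losses on an RKHS ball [19].

### F. Necessity of the Tail Condition

We return to the setup of Section II-B. We first show that a small sample reveals little more than the moments along a hidden direction.

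**Proposition 6.** Consider two experiments in which we observe $x_i=s_iv+Z_i$ for $i\le n$. The scalars $s_i$ are unobserved, independent of one another and of $v$ and the noise, and satisfy $\|s_i\|_p\le B_p$ for all $p$. Suppose that each $s_i$ has the same moments of order less than $m$ in both experiments. Then the total variation distance between the two laws of the data is at most
$$3n(2\rho B_m)^m+C/n,\qquad \rho^2=C\big(n/D+D^{-1/2}\big),$$
where $C$ depends only on $B_8$.

*Proof.* We change the law of one $s_i$ at a time. At step $i$, we also reveal all $s_j$ with $j\ne i$, which can only increase the distance. By a fourth moment bound, $\sum_{j\ne i}s_j^2\le Cn$ except with probability $C/n^2$. Fix such values of the $s_j$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^D$, and let $H_r$ be the monic Hermite polynomials. Given the other observations and $s_i=s$, the density of $x_i$ is
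$$f_s=\varphi\sum_{r\ge0}s^rh_r,\qquad h_r(x)=\mathbb E_{v'}H_r(\langle v',x\rangle)/r!,$$
where $v'$ is a posterior draw. For unit vectors $v',v''$ we have $\mathbb EH_r(\langle v',Z\rangle)H_r(\langle v'',Z\rangle)=r!\langle v',v''\rangle^r$.

By (3) and Hoeffding's inequality, $\|\langle v',v''\rangle\|_r\le\sqrt r\,\rho^2$ for a suitable $C$. Since $r^{r/2}\le r!$, averaging over the other observations gives
$$\mathbb E\|\varphi h_r\|_{L^1}\le\big(\mathbb E|\langle v',v''\rangle|^r/r!\big)^{1/2}\le\rho^r.$$
Consequently, for every real $s$,
$$\mathbb E\Big\|f_s-\varphi\sum_{r<m}s^rh_r\Big\|_{L^1}\le3(2\rho|s|)^m.$$
If $\rho|s|\le1/2$, this follows by summing the tail of the series. Otherwise we bound the left side by $1+\sum_{r<m}(\rho|s|)^r$.

The polynomial part has the same average under both laws of $s_i$. Step $i$ therefore costs at most $3(2\rho B_m)^m+C/n^2$. Summing over $i$ completes the proof. ∎

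Next we need an interpolation formula that is exact for all polynomials and uses nodes on one half line.

**Proposition 7.** Suppose $\sum_pK_p^{-1/2}<\infty$, and let $z_j=(j+\frac12)^2$ for $j\ge0$. There are a constant $A$ and real numbers $r_j$, not all zero, with the following properties.

- $\sum_j|r_j|z_j^p\le(AK_p)^p$ for all $p\ge1$.
- $\sum_jr_jq(z_j)=0$ for every polynomial $q$.
- For each $x\le-1$ there are real $r_j(x)$ with $|r_j(x)|\le e^{\pi\sqrt{|x|}}|r_j|$ such that $q(x)=\sum_jr_j(x)q(z_j)$ for every polynomial $q$.

*Proof.* Choose $a>0$ with $a(4+2\sum_pK_p^{-1/2})\le\pi$. With $\operatorname{sinc}w=\sin(w)/w$, define
$$E(z)=\operatorname{sinc}^4(a\sqrt z)\prod_{p\ge1}\operatorname{sinc}^2\big(a\sqrt{z/K_p}\big),\qquad G(z)=\frac{E(z)}{\cos(\pi\sqrt z)}.$$
The function $E$ is entire. Since $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$, for every $p$ we have
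$$|E(z)|\le e^{\pi|\operatorname{Im}\sqrt z|}\,(a^2|z|)^{-2}\Big(\frac{K_p}{a^2|z|}\Big)^p.\tag{8}$$

Let $r_j$ be the residue of $G$ at $z_j$, so that $|r_j|=2\sqrt{z_j}\,|E(z_j)|/\pi$. Then $r_0\ne0$, and (8) gives the first property.

On the circles $|z|=N^2$ with $N$ a positive integer, $|\cos(\pi\sqrt z)|\gtrsim e^{\pi|\operatorname{Im}\sqrt z|}$. By (8), $G$ decays on these circles faster than any power of $N$. The residue theorem applied to $qG$ gives the second property.

Applied to $q(z)G(z)/(z-x)$, the residue theorem gives the interpolation formula with
$$r_j(x)=-\frac{r_j}{(z_j-x)G(x)}.$$
For $x\le-1$ we have $z_j-x\ge1$ and $E(x)\ge1$. Hence $G(x)\ge e^{-\pi\sqrt{|x|}}$, which gives the required bound. ∎

**Proposition 8.**

- (a) Suppose $\sum_pK_p^{-1/2}<\infty$. For every $\epsilon>0$ there is $A$ such that
$$n^*(M,AK,\epsilon)=M^{2-o(1)}.$$
If $K_p=p^\gamma$ with $\gamma>2$, the lower bound is $\Omega(M^2/\log^{2\gamma}M)$.
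- (b) Let $K_p=A\sqrt p$ for a large absolute constant $A$. For every $\delta>0$ there is $\epsilon>0$ such that $n^*(M,K,\epsilon)\ge M^{2-\delta}$ for all large $M$.

*Proof.* *Reduction to the line.* Suppose that probability measures $\mu_a,\nu_a$ on $\mathbb R$, for $a=0,1$, satisfy
$$\mu_a(dt)=e^{t+b_a}\nu_a(dt).\tag{9}$$
Given $v$, let $\mathbb P_a$ be the law of $(t+\frac12)v+Z$ with $t\sim\mu_a$. Let $\mathbb Q_a$ be the law of $(t-\frac12)v+Z$ with $t\sim\nu_a$. Completing the square gives
$$T^*(x)=\langle v,x\rangle+b_a,\qquad \mathsf{KL}(\mathbb P_a\|\mathbb Q_a)=\int t\,d\mu_a+\tfrac12+b_a.$$
So (A2) holds. If the variables $t\pm\frac12$ have $L^p$ norms at most $B_p$, then (A1) holds with the sequence $2(B_p+\sqrt p)$.

Suppose also that $\mu_0,\mu_1$ share their moments of order less than $m$, where $m\ge2$, and that $\nu_0,\nu_1$ do too. Then the two divergences differ by $b_1-b_0$, for every $v$.

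Take $0<\delta<1$, $n=\lceil M^{2-\delta}\rceil$ and $m>4/\delta$. In Proposition 6, applied to the $2n$ observations, we have $\rho^2=O(M^{-\delta})$. The total variation distance therefore tends to zero. It follows that $n^*>n$ for large $M$ whenever $2\epsilon<|b_1-b_0|$.

*Part (b).* Let $\nu_0$ be uniform on $[-1,1]$, and define $\mu_0,b_0$ by (9). The functions $t^r$ and $t^re^t$, for $0\le r<m$, are linearly independent. Hence some $u$ in their span satisfies
$$\int t^ru\,d\nu_0=0,\qquad \int t^ru\,d\mu_0=\int t^r\,d\mu_0\qquad(0\le r<m).$$
For small $\tau>0$, put $\nu_1=(1+\tau u)\nu_0$ and $\mu_1=(1+\tau u)\mu_0/(1+\tau)$. These are probability measures with the required moments. They satisfy (9) with $b_1=b_0-\log(1+\tau)$, and we may take $B_p=3/2$. This proves (b).

*Part (a).* We match all moments at once. Set $b_0=0$ and $b_1=3\epsilon$. For a large constant $B$, call $B+z_j$ the right nodes and $-B-z_j$ the left nodes.

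We build unnormalized measures satisfying (9) in stages $l=0,1,2,\dots$. Stage $l$ uses a signed measure $\alpha_l=\alpha_l^+-\alpha_l^-$. It is supported on the right nodes for even $l$ and on the left nodes for odd $l$.

- For even $l$, add $\alpha_l^+$ to $\mu_1$ and $\alpha_l^-$ to $\mu_0$. Add to $\nu_1,\nu_0$ the masses dictated by (9). Let $\beta_l$ be the resulting change in $\nu_1-\nu_0$.
- For odd $l$, add $\alpha_l^+$ to $\nu_1$ and $\alpha_l^-$ to $\nu_0$. Add to $\mu_1,\mu_0$ the masses dictated by (9). Let $\beta_l$ be the resulting change in $\mu_1-\mu_0$.

In both cases the dictated masses, and $|\beta_l|$, are at most $e^{3\epsilon-|t|}|\alpha_l|$.

Start with $\alpha_0=\sum_jr_j\delta_{B+z_j}$, which annihilates all polynomials. Given $\beta_l$, let $\alpha_{l+1}$ place the weight
$$-\int r_j(-B-|t|)\,\beta_l(dt)$$
on the $j$-th node of the opposite side. By Proposition 7, translated and, if necessary, reflected, $\beta_l+\alpha_{l+1}$ annihilates all polynomials.

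Choose $B\ge1$ so large that
$$e^{3\epsilon}\,\Big(\sup_{t\ge B}e^{\pi\sqrt{2t}-t}\Big)\sum_j|r_j|\le\tfrac12.$$
By induction, the $j$-th weight of $\alpha_l$ has absolute value at most $2^{-l}|r_j|$. All the sums above, and all their moments, therefore converge absolutely. We obtain
$$\mu_1-\mu_0=\alpha_0+\sum_{l\text{ odd}}(\beta_l+\alpha_{l+1}),\qquad \nu_1-\nu_0=\sum_{l\text{ even}}(\beta_l+\alpha_{l+1}).$$
Both differences annihilate every polynomial.

In particular, the two measures in each pair have the same positive total mass. Normalization thus shifts $b_0$ and $b_1$ by the same amount, and the gap $3\epsilon$ remains. Proposition 7 gives $B_p=O(K_p)$. Monotonicity and convergence of the series give $K_p\gtrsim p^2$, so (A1) holds with $AK$ for some $A$.

The reduction now applies for every $\delta$. Together with $n^*=O(M^2)$, this gives $n^*=M^{2-o(1)}$.

Finally, let $K_p=p^\gamma$. Take $m=\lceil2\log M\rceil$ and $n=\lfloor c_0M^2/\log^{2\gamma}M\rfloor$. For small $c_0$ and large $M$ we have $2\rho B_m\le1/e$, so the bound in Proposition 6 again tends to zero. ∎

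### G. Kernel Machines Without a Correct Model

We now drop (A2). Let $\ell$ be the hinge loss $(1-t)_+$ or the logistic loss $\log(1+e^{-t})$. The optimal value of the corresponding kernel machine is
$$V=\inf_{T\in\mathcal H,\ b\in\mathbb R}\Big\{\mathbb E_{\mathbb P}\ell(T+b)+\mathbb E_{\mathbb Q}\ell(-T-b)+\|T\|_{\mathcal H}^2/M^2\Big\}.$$

**Proposition 9.**

- If $\sum_pK_p^{-1}=\infty$, then under (A1) the value $V$ can be estimated to any fixed accuracy from $O(M^{2-c})$ samples, for some $c>0$.
- If the series converges, there are $A$ and $\epsilon>0$ such that accuracy $\epsilon$ requires $M^{2-o(1)}$ samples under (A1) with the sequence $AK$.

*Proof.* We have $V=\inf F$ with $f_{\mathbb P}(t)=\ell(t)$, $f_{\mathbb Q}(t)=\ell(-t)$ and $\kappa=1$. If $F(w)\le F(0)$, then $|\theta|^2\le2\ell(0)$ and
$$|b|\le\ell(b)+\ell(-b)\le2\ell(0)+4K_1|\theta|.$$
The infimum may therefore be restricted to a bounded ball, and Proposition 4(i) gives the first claim.

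For the second claim, apply Proposition 7 to the sequence $K_p^2$. Let
$$\sigma=\sum_jr_j\big(\delta_{\sqrt{z_j}}+\delta_{-\sqrt{z_j}}\big).$$
This nonzero measure annihilates all polynomials. Scale it so that $\sigma=\sigma_1-\sigma_0$ with probability measures $\sigma_0,\sigma_1$. Their $L^p$ norms are $O(K_p)$.

Let $\xi\sim N(0,1)$ and $\bar\ell_y(s)=\mathbb E\ell(y(s+\xi))$. The strictly convex function $2\bar\ell_y(1)+y^2$ has a minimizer $y_0>0$, because $\ell'(0)<0$.

The second derivative of $\bar\ell_{y_0}$ is a multiple of a Gaussian density, or of its convolution with a logistic density. Its Fourier transform has no zeros. Hence some translate of $\sigma$ satisfies $\int\bar\ell_{y_0}\,d\sigma\ne0$. Replace $\sigma$ by this translate, which preserves the properties above.

Let $\mathbb P_a$ be the law of $sv+Z$ with $s\sim(1-\tau)\delta_1+\tau\sigma_a$, and let $\mathbb Q_a$ be its reflection through the origin. Since $K_p\gtrsim p$, (A1) holds with $AK$ for some $A$. By convexity, symmetry and Jensen's inequality, we may take $b=0$ and $T=y\langle v,x\rangle$. Thus
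$$V_a=\min_y\{2\,\mathbb E\bar\ell_y(s)+y^2\}.$$
The minimizer at $\tau=0$ is unique, so the envelope theorem gives
$$V_1-V_0=2\tau\int\bar\ell_{y_0}\,d\sigma+o(\tau).$$
This is nonzero for a small fixed $\tau$. All moments of $s$ agree in the two experiments, so Proposition 6 applies as before. ∎

## III. Comparisons and Applications

### A. Explaining the Two Thresholds

The table lists the worst case sample sizes at a small fixed accuracy when $K_p=Ap^\gamma$ and $A$ is large.

| Task | $\frac12\le\gamma\le1$ | $1<\gamma\le2$ | $\gamma>2$ |
|---|---|---|---|
| Learn a useful critic | $\Omega(M^2)$ | $\Omega(M^2)$ | $\Omega(M^2)$ |
| Estimate the value $V$ | $O(M^{2-c})$ | $\ge M^{2-o(1)}$ | $\ge M^{2-o(1)}$ |
| Estimate the KL divergence | $O(M^{2-c})$ | $O(M^{2-c})$ | $M^{2-o(1)}$ |

- When $n\ll M^2$, an iterate of Algorithm 1 can be far from the population iterate in norm. By (5), it is still close in each fixed direction. This is enough to estimate moments of the optimal critic, and Proposition 6 shows that little else is available.
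- Moments determine a law on the whole line up to roughly exponential tails. A log likelihood ratio always has one exponential tail, because $\mathbb E_{\mathbb P}e^{-T^*}=1$. It therefore behaves like a variable on a half line, where the critical tail is $e^{-\sqrt t}$.

### B. Application to Metrics for Fairness

Ahuja [1] proposes mutual information as a measure of fairness. Let $Y$ be a binary protected attribute with known group proportions $q$ and $1-q$. Let $\mathbb P,\mathbb Q$ be the laws of a representation $X$ in the two groups. Then
$$I(X;Y)=-q\,\mathbb E_{\mathbb P}\log\big(q+(1-q)e^{-T^*}\big)-(1-q)\,\mathbb E_{\mathbb Q}\log\big(qe^{T^*}+1-q\big),$$
$$\mathsf{TV}(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb P}\big(1-e^{-T^*}\big)_+.$$
The first quantity bounds the information about $Y$ in every predictor built from $X$. The second is the largest demographic parity gap of any such classifier.

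All three integrands are 1-Lipschitz functions of $T^*$. Under the assumptions of Proposition 5, both quantities can therefore be estimated from $O(M^{2-c})$ samples. By Proposition 1, an audit that trains a critic and evaluates it on held-out data can miss a constant amount of dependence at that sample size.

## IV. Conclusion

We have shown that the KL divergence can be estimated from polynomially fewer samples than are needed to learn a kernel critic exactly when $\sum_pK_p^{-1/2}=\infty$. For kernel classifiers without a correct model, the criterion is $\sum_pK_p^{-1}=\infty$. These results concern sample complexity at fixed accuracy. The constants in Algorithm 1 grow rapidly as the error decreases, and we do not claim that it is practical. The saving $c$ is positive and must tend to zero with the error, but its exact rate of decay remains open.

## References

[1] K. Ahuja, "Estimating Kullback-Leibler divergence using kernel machines," arXiv:1905.00586, 2019.

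[2] M. I. Belghazi et al., "Mutual information neural estimation," *ICML*, 2018.

[3] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time. IV," *Comm. Pure Appl. Math.*, 1983.

[4] X. Nguyen, M. J. Wainwright and M. I. Jordan, "Estimating divergence functionals and the likelihood ratio by convex risk minimization," *IEEE Trans. Inf. Theory*, 2010.

[5] S. Sreekumar and Z. Goldfeld, "Neural estimation of statistical divergences," *JMLR*, 2022.

[6] F. Bach, "A spectral framework for closed-form relative density estimation," arXiv:2605.10668, 2026.

[7] H. Holzmann and A. Meister, "Local polynomial density ratio estimation," arXiv:2609.38412, 2026.

[8] G. Valiant and P. Valiant, "Estimating the unseen: an n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs," *STOC*, 2011.

[9] Y. Bu, S. Zou, Y. Liang and V. V. Veeravalli, "Estimation of KL divergence: optimal minimax rate," *IEEE Trans. Inf. Theory*, 2018.

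[10] W. Kong and G. Valiant, "Estimating learnability in the sublinear data regime," *NeurIPS*, 2018.

[11] X. Chen, L. Liu and R. Mukherjee, "Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics," arXiv preprint, 2024.

[12] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[13] I. Diakonikolas, D. M. Kane and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[14] N. I. Akhiezer, *The Classical Moment Problem*, Oliver and Boyd, 1965.

[15] F. Koehler and B. Wu, "Constructive approximation under Carleman's condition, with applications to smoothed analysis," arXiv:2512.04371, 2025.

[16] J. Qin, "Inferences for case-control and semiparametric two-sample density ratio models," *Biometrika*, 1998.

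[17] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[19] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: risk bounds and structural results," *JMLR*, 2002.
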